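# The two-stage solution to quantum process tomography: a short finite-sample error analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** The two-stage solution of Xiao, Wang, Zhang, Dong, Mooney, Petersen and Yonezawa is a closed-form estimator for trace-preserving and non-trace-preserving quantum processes. Their main theorem bounds its expected Frobenius error. We give a short, self-contained proof of this theorem. The least squares estimate is a sum of independent matrices, and the final correction, in a suitable basis, only multiplies each matrix entry by a number close to one. No limit theorem, eigenvalue perturbation theorem, Taylor expansion or case distinction is needed. The resulting bound holds at every sample size, controls the mean squared error, and improves the original bound by a factor of at least $\sqrt M$, where $M$ is the number of input states.

## I. Introduction

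Quantum process tomography (QPT) reconstructs the dynamics of a quantum device from its response to known input states [2]. Linear inversion of the data generally gives an unphysical matrix, which has to be corrected. An error analysis must therefore control both the statistical noise and the effect of the correction.

Knee *et al.* [3] and Surawy-Stepney *et al.* [4] perform the correction by iterative projections. Xiao *et al.* [1] instead use a closed-form two-stage solution (TSS), which also applies to processes that are not trace-preserving (TP); see [5], [6] for related versions and [7] for a variant. In the notation of Section II, their main result [1, Theorem 1] is

$$
\mathbb E\|\hat X-X\|=O\left(\frac{\sqrt d\,\operatorname{Tr}(F)\sqrt{J\operatorname{Tr}\big((C^\dagger C)^{-1}\big)}\sqrt{M\operatorname{Tr}\big((V^*V^T)^{-1}\big)}}{\sqrt N}\right).\tag{1}
$$

Their proof starts from an asymptotic error formula for state tomography [8] and propagates it through a Kronecker factorization. It then treats the correction in two cases, using the Weyl and Hoffman–Wielandt inequalities, a norm inequality for partial traces, a Taylor expansion, and a term-by-term comparison of two rank-one decompositions.

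More recently, Afham and Tomamichel [9] showed that the TP correction is a projection in Bures distance. Afham, Sen and Tomamichel [10, Theorem 1] deduced that it at most doubles the Bures error. This does not directly give (1): it concerns the TP correction only, and near a singular matrix the Bures distance can be of the order of the square root of the Frobenius distance. The authors of [10] describe the asymptotic argument of [1], [6] as the only earlier error analysis of the correction in QPT known to them.

This paper proves (1) directly from the definition of the estimator. It makes three contributions.

1. The analysis of the correction, which takes up most of the original proof, is replaced by one entrywise inequality that is valid for errors of any size.
2. The two linear steps are handled by one variance computation. This removes the appeal to state tomography and saves a factor $\sqrt M\ge d$.
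3. The constant in (1) is made explicit. It is at most $2$ whenever $\operatorname{Tr}(F)\ge 1/(dM)$. It grows as $\operatorname{Tr}(F)\to0$, and we show that this is unavoidable.

Several ingredients are not new. The matrix form of linear inversion is standard (see [7, Sec. II-B]), and the variance computation is the usual one of linear tomography, as in Scott [11]. That projection onto the positive cone does not increase the error is classical. Writing the correction as a congruence follows [6, Eq. (14)].

Section II fixes the model and Section III recalls the estimator. Section IV contains the proof, and Section V concludes. The Appendix, which the proof does not use, concerns very small $\operatorname{Tr}(F)$.

*Notation:* $Y^*$, $Y^T$ and $Y^\dagger$ are the conjugate, transpose and adjoint of $Y$. We write $\langle Y,Z\rangle=\operatorname{Tr}(Y^\dagger Z)$, and $\|\cdot\|$ is the associated Frobenius norm. Expectation over the measurement results is $\mathbb E$. As an index, the pair $(a,b)$ with $1\le a,b\le d$ stands for $(a-1)d+b$.

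## II. Preliminaries and quantum process tomography

### A. Vectorization and partial trace

The vector $\operatorname{vec}(\rho)$ stacks the columns of $\rho$, so that $\operatorname{vec}(\rho)_{(b',b)}=\rho_{bb'}$. For a $d^2\times d^2$ matrix $Y$, put

$$
\operatorname{Tr}_1(Y)_{bb'}=\sum_a Y_{(a,b),(a,b')},\qquad \mathcal R(Y)_{(a',a),(b',b)}=Y_{(a,b),(a',b')}.
$$

The linear map $\mathcal R$ only rearranges entries, and hence preserves the norm.

### B. Quantum process tomography

Let $\mathcal E$ be a completely positive, trace-non-increasing map on $d\times d$ matrices. In the natural basis $E_{(a,b)}=|a\rangle\langle b|$, its *process matrix* $X\ge0$ is defined by $\mathcal E(\rho)=\sum_{j,k}X_{jk}E_j\rho E_k^\dagger$. Entrywise, this reads $\mathcal E(\rho)_{aa'}=\sum_{b,b'}X_{(a,b),(a',b')}\rho_{bb'}$. With $F=\operatorname{Tr}_1(X)$, we therefore have

$$
\operatorname{vec}(\mathcal E(\rho))=\mathcal R(X)\operatorname{vec}(\rho),\qquad \operatorname{Tr}(\mathcal E(\rho))=\operatorname{Tr}(F\rho^T).\tag{2}
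$$

Thus $0\le F\le I_d$, and $F=I_d$ in the TP case. Let $f_1$ be the largest eigenvalue of $F$.

The experiment uses input states $\rho_1,\dots,\rho_M$ and $J$ positive operator-valued measures (POVMs), whose elements are listed together as $P_1,\dots,P_L$. Each input is prepared $N$ times, and each POVM is applied to $N/J$ of the outputs. All runs are independent. For a non-TP process, a run may be lost and give no outcome.

Let $p_{ml}=\operatorname{Tr}(P_l\mathcal E(\rho_m))$, and let $\hat p_{ml}$ be $J/N$ times the number of runs with input $m$ and outcome $l$. These numbers form $M\times L$ matrices $\mathcal P$ and $\hat{\mathcal P}$, with $\mathbb E\hat{\mathcal P}=\mathcal P$. Define

$$
V=[\operatorname{vec}(\rho_1),\dots,\operatorname{vec}(\rho_M)],\qquad C=[\operatorname{vec}(P_1),\dots,\operatorname{vec}(P_L)]^\dagger .
$$

(This is the matrix $C$ of [1, Eq. (17)]. Its conjugate is printed in [1, Eq. (29)], which makes no difference to (1).) From (2) and $P_l\le I_d$,

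$$
\mathcal P^T=C\,\mathcal R(X)\,V,\qquad p_{ml}\le f_1.\tag{3}
$$

As in [1], the inputs and the measurements are informationally complete, which means that $V$ and $C$ have rank $d^2$. The matrices $C^+=(C^\dagger C)^{-1}C^\dagger$ and $V^+=V^\dagger(VV^\dagger)^{-1}$ satisfy $C^+C=VV^+=I$ and

$$
\|C^+\|^2=\operatorname{Tr}\big((C^\dagger C)^{-1}\big),\qquad \|V^+\|^2=\operatorname{Tr}\big((V^*V^T)^{-1}\big).\tag{4}
$$

## III. The two-stage solution

The algorithm of [1] has four steps.

**Steps 1 and 2.** Step 1 estimates the vectorized output states by least squares, as the columns of $C^+\hat{\mathcal P}^T$. Step 2 fits a process matrix $\hat D$ to them by minimizing $\|\mathcal R(\hat D)V-C^+\hat{\mathcal P}^T\|$. Hence

$$
\mathcal R(\hat D)=C^+\hat{\mathcal P}^TV^+.\tag{5}
$$

**Step 3.** The matrix $\hat G\ge 0$ is obtained from $H=(\hat D+\hat D^\dagger)/2$ by setting its negative eigenvalues to zero.

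**Step 4.** With $\hat F=\operatorname{Tr}_1(\hat G)$, the final estimate is

$$
\hat X=W\hat GW,\qquad W=I_d\otimes\max(\hat F,1)^{-1/2},\tag{6}
$$

where the function $\max(x,1)^{-1/2}$ is applied to the eigenvalues of $\hat F$.

Formula (6) is the estimator of [1, Eqs. (38)–(44)]. There one writes $\hat G=\sum_i\operatorname{vec}(\hat S_i)\operatorname{vec}(\hat S_i)^\dagger$ and replaces each $\hat S_i$ by $T\hat S_i$. Here $T=\min(\bar F,1)^{1/2}\bar F^{-1/2}=\max(\bar F,1)^{-1/2}$, and $\bar F$ is $\hat F$ with its zero eigenvalues made positive. Passing from $\hat F$ to $\bar F$ has no effect, because the columns of each $\hat S_i$ lie in the range of $\hat F=\sum_i\hat S_i\hat S_i^\dagger$. The identity $\operatorname{vec}(TS)=(I_d\otimes T)\operatorname{vec}(S)$ then gives (6).

## IV. Error analysis

Put

$$
\varepsilon=\sqrt{\frac{J\operatorname{Tr}\big((C^\dagger C)^{-1}\big)\operatorname{Tr}\big((V^*V^T)^{-1}\big)}{N}},
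$$

so that the expression inside the $O$ in (1) is $\sqrt{dM}\operatorname{Tr}(F)\,\varepsilon$.

**Theorem 1.** *For every TP or non-TP process and every sample size $N$, the TSS estimate satisfies*

$$
\mathbb E\|\hat X-X\|\le\sqrt{\mathbb E\|\hat X-X\|^2}\le\big(1+\sqrt d\,\|X\|\big)\sqrt{f_1}\;\varepsilon.\tag{7}
$$

*In particular, (1) holds. The error is zero if $X=0$, and otherwise*

$$
\mathbb E\|\hat X-X\|\le\kappa\,\sqrt{dM}\operatorname{Tr}(F)\,\varepsilon,\qquad \kappa=\frac1{\sqrt M}+\frac1{\sqrt{dM\operatorname{Tr}(F)}}.\tag{8}
$$

*Proof.* We compare $\hat D$, $\hat G$ and $\hat X$ in turn with $X$.

### A. Error in Steps 1 and 2

Let $c_l$ be the $l$-th column of $C^+$ and $v_m$ the $m$-th row of $V^+$. For each run $r$, set $Z_r=c_lv_m$ if the run has input $m$ and outcome $l$, and $Z_r=0$ if it is lost. By (5), $\mathcal R(\hat D)=\frac JN\sum_rZ_r$, and by (3) its mean is $\mathcal R(X)$. The $Z_r$ are independent, so their variances add, and each variance is at most the second moment. The pair $(m,l)$ occurs $Np_{ml}/J$ times on average. Using (3) and (4), we get

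$$
\mathbb E\|\hat D-X\|^2\le\frac{J^2}{N^2}\sum_r\mathbb E\|Z_r\|^2=\frac JN\sum_{m,l}p_{ml}\|c_l\|^2\|v_m\|^2\le f_1\varepsilon^2.\tag{9}
$$

### B. Error in Step 3

Write $H=\hat G-H_-$, where $H_-\ge0$ and $\hat GH_-=0$. Since $H-X$ is the Hermitian part of $\hat D-X$, and $\operatorname{Tr}(XH_-)\ge0$,

$$
\|\hat D-X\|^2\ge\|H-X\|^2=\|\hat G-X\|^2+2\operatorname{Tr}(XH_-)+\|H_-\|^2\ge\|\hat G-X\|^2.\tag{10}
$$

### C. Error in Step 4

Let $\eta=\sqrt d\,\|\hat G-X\|$. For any unit vector $u\in\mathbb C^d$, the Cauchy–Schwarz inequality gives

$$
|u^\dagger(\hat F-F)u|=|\langle I_d\otimes uu^\dagger,\hat G-X\rangle|\le\eta.\tag{11}
$$

As $F\le I_d$, it follows that $\hat F\le(1+\eta)I_d$. The eigenvalues $w_i$ of $W$ thus lie in $[(1+\eta)^{-1/2},1]$, and so $0\le1-w_iw_j\le\eta$. In an orthonormal eigenbasis of $W$, formula (6) reads $\hat X_{ij}=w_iw_j\hat G_{ij}$. Hence

$$
|\hat X_{ij}-X_{ij}|=\big|w_iw_j(\hat G_{ij}-X_{ij})-(1-w_iw_j)X_{ij}\big|\le|\hat G_{ij}-X_{ij}|+\eta|X_{ij}|.
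$$

Taking the Euclidean norm over all entries,

$$
\|\hat X-X\|\le\|\hat G-X\|+\eta\|X\|=\big(1+\sqrt d\,\|X\|\big)\|\hat G-X\|.\tag{12}
$$

Together, (9), (10) and (12) prove (7). Finally, $\|X\|\le\operatorname{Tr}(X)=\operatorname{Tr}(F)$ and $f_1\le\min(1,\operatorname{Tr}(F))$. The right side of (7) is therefore at most $\big(\sqrt{\operatorname{Tr}(F)}+\sqrt d\operatorname{Tr}(F)\big)\varepsilon$, which is (8). ∎

**Remark 1.** Inequality (12), with $\operatorname{Tr}(F)$ in place of $\|X\|$, is derived to leading order in [1] and also appears in [6, Eq. (23)]. The derivation in [1] compares $\hat X$ with $\hat G$, and so has to control the sizes of these two random matrices. Above, the noise $\hat G-X$ is simply contracted, and the small factors $1-w_iw_j$ multiply only the fixed matrix $X$. No remainder term arises, so expectations can be taken at once.

**Remark 2.** The proof in [1] arrives at the asymptotic bound $(1+\sqrt d\operatorname{Tr}(F))\sqrt M\,\varepsilon$ and then absorbs the summand $1$ into the $O$. For every process, (7) is smaller than that bound by a factor of at least $\sqrt M$. This supplies the factor $1/\sqrt M$ whose absence is noted in [1, Sec. VI-C].

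The constant in (8) satisfies $\kappa\le1+\operatorname{Tr}(F)^{-1/2}$ for all $d,N,M,J,C,V$. It satisfies $\kappa\le2$ whenever $\operatorname{Tr}(F)\ge1/(dM)$, which includes every TP process. The Appendix shows that any valid constant in (1) must grow like $\operatorname{Tr}(F)^{-1/2}$ as $\operatorname{Tr}(F)\to0$.

For a process known in advance to be TP, [1, Remark 2] uses $W=I_d\otimes\hat F^{-1/2}$ in (6) and assumes $\hat F>0$. The same entrywise argument covers this variant.

**Proposition 1.** *Let $F=I_d$. Let $\hat X$ be given by this variant if $\hat F>0$, and be any TP process matrix otherwise. Then $\sqrt{\mathbb E\|\hat X-X\|^2}\le2d^{3/2}\varepsilon$.*

*Proof.* By (11), the eigenvalues $g_i$ of $I_d\otimes\hat F$ satisfy $|g_i-1|\le\eta$. Both $X$ and $\hat X$ are positive semidefinite with trace $d$, so their norms are at most $d$.

If $\hat F>0$, then $\hat G_{ij}=\sqrt{g_ig_j}\,\hat X_{ij}$ in an orthonormal eigenbasis of $I_d\otimes\hat F$, and $|\sqrt{g_ig_j}-1|\le\eta$. Hence $\|\hat X-\hat G\|\le d\eta$, and so $\|\hat X-X\|\le2d\eta$. If $\hat F$ is singular, then $\eta\ge1$, and again $\|\hat X-X\|\le2d\le2d\eta$. Now apply (9) and (10). ∎

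## V. Conclusion

The error bound for the two-stage solution follows from the variance estimate (9), the projection inequality (10) and the entrywise estimate (12). The last two hold for an arbitrary matrix $\hat D$. They therefore transfer a Frobenius error bound for any initial estimator to its two-stage correction, at every sample size. We do not claim that the dependence on $d$ in (7) is optimal.

## Appendix: Processes with small success probability

**Proposition 2.** *Fix the inputs and the measurements. For $0<t<d$, let $X=tI_{d^2}/d^2$, so that $\operatorname{Tr}(F)=t$. Then*

$$
\liminf_{N\to\infty}\sqrt N\;\mathbb E\|\hat X-X\|\ge\frac1d\sqrt{\frac{2t(d-t)}{\pi M}}.
$$

*Proof.* Put $y_r=\operatorname{Re}\operatorname{Tr}(\mathcal R^{-1}(Z_r))$. Group the runs into $N/J$ rounds, each containing one run for each of the $MJ$ pairs of an input and a POVM. Then $\operatorname{Tr}(H)$ is the average of $N/J$ independent copies of $y=\sum_{r=1}^{MJ}y_r$, and $\mathbb Ey=t$.

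Since $F=(t/d)I_d$, each run gives an outcome with probability $t/d$, and $y_r=0$ otherwise. By Cauchy–Schwarz, $(\mathbb Ey_r)^2\le(t/d)\,\mathbb Ey_r^2$. Therefore

$$
\operatorname{Var}(y)\ge\Big(\frac dt-1\Big)\sum_{r=1}^{MJ}(\mathbb Ey_r)^2\ge\Big(\frac dt-1\Big)\frac{t^2}{MJ}.
$$

By the central limit theorem, $\sqrt N\operatorname{Tr}(H-X)$ converges in distribution to a centered normal variable of variance $J\operatorname{Var}(y)\ge t(d-t)/M$.

We have $X>0$ and $F<I_d$, and $H\to X$ in probability by (9). Hence $\hat X=H$ with probability tending to one, and $\sqrt N\operatorname{Tr}(\hat X-X)$ has the same limit. The claim follows from $\|\hat X-X\|\ge|\operatorname{Tr}(\hat X-X)|/d$ and Fatou's lemma for convergence in distribution. ∎

For small $t$ this lower bound is of order $\sqrt t$, whereas the expression in (1) is proportional to $t$. The order $\operatorname{Tr}(F)^{-1/2}$ of $\kappa$ is thus necessary.
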